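# AlphaBeta is almost never optimal on forward games: a sieve that lowers the branching factor, and a lower bound for all algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the forward model of random game-trees, Boige, Boumaza and Scherrer proved that AlphaBeta has the branching factor of the hardest null-window test. They conjectured that Scout has it too, and proposed this number as a measure of the difficulty of the game. We prove the conjecture, and show that AlphaBeta is asymptotically as expensive as running all distinct tests. We then show that the common branching factor can be beaten. A deterministic exact algorithm, Sieve, uses cheap thresholds to screen nodes before testing them at expensive ones. For every branching degree $b$ and almost every distribution on five or more values, it is exponentially faster than AlphaBeta. The gap can be as large as the model allows: on a simple family of games, AlphaBeta has the Saks–Wigderson branching factor, about $b/2$, while that of Sieve tends to $\sqrt b$. Finally, for every fixed distribution $\mu$, we show that the best branching factor over all algorithms is $\kappa(\mu)\,b+O(\sqrt b)$, with an explicit $\kappa(\mu)$, and that Sieve attains this estimate.

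## 1 Introduction

We study the number of leaves that must be read to compute the value of a two-player zero-sum game, given as a tree of height $h$ and branching degree $b$. On random trees this number grows like $r^h$, and the *branching factor* $r$ lies between $\sqrt b$ and $b$. When the leaves are independent, the classical algorithms achieve the best possible $r$ [5, 6, 7].

Boige, Boumaza and Scherrer [1] introduced the *forward model*, in which values are drawn from the root downward using a distribution $\mu$ on $\{-n,\dots,n\}$. Their main results compare ALPHA-BETA and SCOUT with the procedure TEST, which decides whether the root value reaches a threshold $s$. Writing $I$ for the average number of leaves read, they prove [1, Theorems 5.1 and 5.2]

$$I_{\rm AB}(h),\ I_{\rm SCOUT}(h)\le\sum_s I^s_{\rm TEST}(h),\qquad r_{\rm SCOUT}\le r_{\rm AB}=r_{\rm TEST}.\tag{1}$$

On numerical evidence, they suggest that the first bound is asymptotically tight for ALPHA-BETA, that $r_{\rm SCOUT}=r_{\rm TEST}$, and that $r_{\rm TEST}$ measures the intrinsic difficulty of the game.

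We prove the first two statements (Theorem 1) and refute the third. In a forward game, the exact value of a node carries information about its parent, and a test at a single threshold discards much of it. Section 4 illustrates this on an example. Section 5 introduces SIEVE, which exploits this information and has a smaller branching factor than ALPHA-BETA for almost every $\mu$ when $n\ge2$ (Theorem 2). For every $b$, the two algorithms can approach opposite ends of the possible range (Theorem 3). Section 6 gives a lower bound against all algorithms, which for fixed $\mu$ matches SIEVE to first order in $b$ (Theorem 4). Proofs are in Appendix A.

## 2 Notations and background

**Game formalism.** Trees are complete and $b$-ary, with $b\ge2$ and leaf values in $\{-n,\dots,n\}$, $n\ge1$. We use negamax values: the value of an internal node is the maximum of the negated values of its children.

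A *threshold* is an integer $s\in\{1-n,\dots,n\}$. A node of value $x$ is *winning* for $s$ if $x\ge s$, and *losing* otherwise. TEST$(s)$ calls TEST$(1-s)$ on the children, from left to right, until one of them is losing. The thresholds therefore form $n$ *classes* $\{m,1-m\}$, indexed by $m=1,\dots,n$. ALPHA-BETA and SCOUT are Algorithms 3 and 4 of [1], called with the window $(-n,n)$. As in [1], a call with an empty window costs nothing.

**Algorithmic complexity and branching factor.** Let $I_A(h)$ be the expected number of leaf reads of an algorithm $A$, repetitions included, and let $r_A=\limsup_h I_A(h)^{1/h}$. We write $r_{\rm TEST}$ for the largest branching factor of TEST$(s)$ over all $s$.

The *optimal branching factor* $r^*$ is the infimum of $r_A$ over all algorithms that return the root value on every tree. These algorithms may be randomized, may read leaves in any order, and may know $\mu$. Certifying a value takes at least $b^{\lfloor h/2\rfloor}$ leaves [2], so $r^*\ge\sqrt b$.

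We set
$$t_0=\frac{b-1}{2},\qquad R(t)=\frac{t+\sqrt{t^2+4b}}2 .$$
The function $R$ is increasing, satisfies $R(t)^2=tR(t)+b$, and obeys $\sqrt b+t/2\le R(t)\le\sqrt b+t$. The number $R(t_0)=(b-1+\sqrt{b^2+14b+1})/4$ is the Saks–Wigderson branching factor [8].

**Nonnegative matrices.** We use the following parts of Perron–Frobenius theory [15], for a nonnegative matrix $M$ with spectral radius $\rho(M)$.

- If $v>0$ and $Mv\le rv$, then $\rho(M)\le r$. The same holds with both inequalities reversed.
- If $M$ is irreducible, then $\rho(M)$ is a simple eigenvalue with a positive eigenvector.
- If $M$ is irreducible, $0\le M'\le M$ and $M'\ne M$, then $\rho(M')<\rho(M)$.

## 3 The forward model

The root value has law $\mu$. A node of value $x$ picks a uniformly random *special* child and gives it the value $-x$. Its other children are *ordinary*, and receive independent values with law $\mu(\cdot\mid\cdot\ge -x)$. We assume $\mu(n)>0$, which is the condition for all these conditional laws to exist.

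Let $S$ be the support of $\mu$. All node values lie in $V=S\cup(-S)$. We write $\mu[u,v]$ for the mass of $\{u,\dots,v\}$, and $G(u)=\mu[u,n]$.

A *state* is a pair $(x,s)$ formed by a value $x\in V$ and a threshold $s$. At a losing state, TEST examines $b$ children, all winning. At a winning state, the special child is losing, and each ordinary child is losing with probability
$$q(x,s)=\mu[-x,-s]\,/\,G(-x).$$
TEST then examines exactly one losing child. Before reaching it, it examines on average
$$t(q)=\sum_{k=1}^{b-1}\Big(1-\frac kb\Big)(1-q)^k$$
winning children, whose values have law $\mu(\cdot\mid\cdot\ge1-s)$. This is the function $t$ of [1, Section 4]. It is strictly decreasing, with $t(0)=t_0$ and $t(q)\le(1-q)/q$.

Let $M_m$ be the matrix indexed by $V\times\{m,1-m\}$ whose entry from $(x,s)$ to $(y,1-s)$ is the expected number of examined children of value $y$. Its other entries are zero. Put $\rho_m=\rho(M_m)$.

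**Lemma 1.** *The matrix $M_m$ is irreducible. For every $x\in V$ and $s\in\{m,1-m\}$, the expected cost of TEST$(s)$ given the root value $x$ is $\Theta(\rho_m^h)$. In particular $r_{\rm TEST}=\max_m\rho_m$.*

**Lemma 2.** *Let $M'$ be a principal submatrix of $M_m$. Suppose that in $M'$ the entries from any winning state to winning states sum to at most $a$ at threshold $m$, and to at most $a'$ at threshold $1-m$. Then $\rho(M')\le R(\sqrt{aa'})$. If all these sums in $M_m$ are at least $a$, then $\rho_m\ge R(a)$.*

It follows that $\sqrt b\le\rho_m\le R(t_0)$ for every $\mu$.

## 4 A two-valued example

Let $\mu$ be uniform on $\{1,2\}$ and let $b$ be large. A positive node has exactly one negative child, in a random position, and a negative node has only positive children. The signs thus follow the hard distribution of [8], and both TEST$(1)$ and ALPHA-BETA have branching factor about $b/2$.

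The class $\{2,-1\}$ is far cheaper. To show that a positive node has value at least $-1$, one needs a child of value less than $2$, and such a child appears within two attempts on average. By Lemma 2, this class has branching factor $O(\sqrt b)$.

Now suppose that we run these cheap tests at each node before determining its sign. They settle every node of value $\pm2$, which accounts for half of the ordinary children. The expensive search continues only through the other half, and its branching factor falls to about $b/4$. Theorem 4 confirms this figure and shows that no algorithm improves on it.

## 5 Average-case analysis of classic algorithms and of SIEVE

### 5.1 Analysis of ALPHA-BETA and SCOUT

We first make both parts of (1) sharp.

**Theorem 1.** *For every $b$ and $\mu$ there is $\theta<1$ such that*
$$I_{\rm AB}(h)=\big(1-O(\theta^h)\big)\sum_{s\in V\setminus\{-n\}}I^s_{\rm TEST}(h).$$
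*Moreover, $I_{\rm AB}(h)$ and $I_{\rm SCOUT}(h)$ are both $\Theta(r_{\rm TEST}^h)$. In particular $r_{\rm SCOUT}=r_{\rm AB}=r_{\rm TEST}$.*

The sum keeps one copy of each distinct nontrivial test. When $\mu$ has full support it runs over all $2n$ thresholds, and is the cost of the algorithm TEST-BRUTEFORCE of [1].

### 5.2 Analysis of SIEVE

**Algorithm description.** Fix an order on the $n$ classes. For a threshold $s$, let $s^+$ be the smallest threshold above $s$ that belongs to an earlier class, with $s^+=n+1$ if there is none. Let $s^-$ be the largest threshold below $s$ that belongs to an earlier class, with $s^-=-n$ if there is none.

```
Algorithm 1: SIEVE-TEST(N, h, s)      // is the value of N at least s?
  if h = 0 then return (N.value ≥ s)
  if s⁺ ≤ n  and SIEVE-TEST(N, h, s⁺)     then return true
  if s⁻ > −n and not SIEVE-TEST(N, h, s⁻) then return false
  foreach N' in N.children do
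      if not SIEVE-TEST(N', h−1, 1−s) then return true
  return false
```

Each recursive call lowers the height or moves to an earlier class. By induction, the procedure terminates and is correct on every tree. SIEVE calls it at the root for all $2n$ thresholds, and returns $-n$ plus the number of positive answers. It is deterministic and stores only a recursion stack of depth at most $h+n$.

**Complexity analysis.** The loop over the children is reached only if $s^-\le x<s^+$, where $x$ is the value of the node. In that case we say that the state $(x,s)$ *passes*. Let $\widetilde M_m$ be the restriction of $M_m$ to the passing states, and let $\widetilde\rho_m$ be its spectral radius (zero if no state passes).

**Lemma 3.** $r_{\rm SIEVE}\le\max(1,\widetilde\rho_1,\dots,\widetilde\rho_n)$.

Thus the screening calls do not add to the branching factor, while the nodes they settle are removed from the recursion.

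**Theorem 2.** *For every order, $r_{\rm SIEVE}\le r_{\rm AB}$. If $\rho_1,\dots,\rho_n$ are not all equal, then every order that begins with a class minimizing $\rho_m$ gives*
$$r_{\rm SIEVE}<r_{\rm AB}=r_{\rm SCOUT}=r_{\rm TEST}.$$
*For every $b\ge2$ and $n\ge2$, this is the case for Lebesgue-almost every $\mu$.*

Knowledge of $\mu$ is not essential: running the $n!$ orders in lockstep achieves the best of their branching factors. The next result quantifies the gain for one fixed order.

**Theorem 3.** *Let $b\ge2$, and order the classes as $n,n-1,\dots,1$.*

*(a) If $\mu(-n)\le\dots\le\mu(n)$, then*
$$r_{\rm AB}\ge\sqrt b+\tfrac1{12},\qquad r_{\rm SIEVE}\le\sqrt b+2(b-1)\,\mu(n)^{1/4}.$$

*(b) If $\mu$ is uniform on $\{1,\dots,n\}$, then in addition*
$$r_{\rm AB}=R(t_0),\qquad r_{\rm SIEVE}\le\max\Big(\sqrt{2b},\ 1+\frac{b-1}n\Big).$$

Part (a) covers the uniform law on $\{-n,\dots,n\}$ and the laws with linearly or cubically increasing masses. In each of these families, for fixed $b$, SIEVE tends to the lower bound $\sqrt b$ as $n\to\infty$, and ALPHA-BETA does not.

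In the family of part (b), ALPHA-BETA has the largest branching factor it can have in the model, while that of SIEVE still tends to $\sqrt b$. The gap is already quadratic for $n\ge\sqrt b$. With $b=10$ and $n=5$, the sizes used in the experiments of [1], we get $r_{\rm AB}\approx6.13$ and $r_{\rm SIEVE}\le\sqrt{20}\approx4.47$.

## 6 The optimal branching factor

For $x\in S$, define
$$\sigma(x)=\min\{z\in S:z\ge-x\},\qquad\lambda(x)=\mu(x)/G(x).$$
Call $(x,y)\in S^2$ a *critical pair* if $x+y>0$, $\sigma(x)=y$ and $\sigma(y)=x$. The case $x=y$ is allowed. For such a pair, nodes of values $x$ and $-y$ draw their ordinary children from the same law, so only the special child tells them apart. Set
$$\kappa(\mu)=\frac12\max_{(x,y)\text{ critical}}\sqrt{\lambda(x)\lambda(y)},$$
with $\kappa(\mu)=0$ if there is no critical pair.

**Theorem 4.** *For every $\mu$ there are a constant $C_\mu$ and an order of the classes such that, for all $b\ge2$,*
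$$\kappa(\mu)\,b-C_\mu\sqrt b\ \le\ r^*\ \le\ r_{\rm SIEVE}\ \le\ \kappa(\mu)\,b+C_\mu\sqrt b .$$
*Moreover, $r^*\ge\kappa(\mu)\,b/2$ for all $b$ and $\mu$. Both lower bounds also hold for randomized algorithms that err with probability at most $1/3$ on each tree.*

For fixed $\mu$ there are therefore exactly two regimes. If a critical pair exists, then $r^*\sim\kappa(\mu)b$. Otherwise $r^*=\Theta(\sqrt b)$. Three cases illustrate the theorem.

- If $\mu$ has full support, every $q(x,s)$ is bounded below, and Lemma 2 gives $r_{\rm AB}=\sqrt b+O(1)$. The gain of Theorem 2 is then of lower order in $b$.
- If $S$ is positive with minimum $x$, the only critical pair is $(x,x)$. Hence $r^*\sim\mu(x)\,b/2$, whereas $r_{\rm AB}=R(t_0)\sim b/2$. Among these laws, ALPHA-BETA is optimal to first order only for a point mass.
- If $\mu$ is uniform on $\{1,\dots,n\}$, Theorems 3 and 4 give $r^*=\Theta(\sqrt b+b/n)$, with absolute constants.

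## 7 Related works

The closest work is [1], from which we take the model, the linear recursion for TEST, the function $t$, and the bounds (1). Its authors have since used forward games as a benchmark for value iteration [16]. We know of no later analysis of branching factors in this model. For independent leaves, ALPHA-BETA was analyzed in [2, 3, 4, 6], SCOUT was introduced in [5], and optimality rests on the lower bound of Tarsi [7]. The description of the leaves read by ALPHA-BETA that we use for Theorem 1 comes from this literature [2, 3, 4].

Computing a value through a sequence of null-window tests is the principle of SCOUT and MTD(f) [13]. ProbCut [14] precedes a search by a cheaper one at a shifted threshold, as SIEVE does. Its preliminary search is shallow and its cutoffs may be wrong, whereas SIEVE screens at full depth and is exact.

Lower bounds for Boolean game-trees are due to Saks and Wigderson [8] and, with bounded error, to Santha [9]. Our proof follows the idea of tracking the probability of reading one hidden leaf. This idea was used for recursive majority in [10, 11] and for read-once formulas by Ben Daniel [12], whose substitution lemma uses the same kind of simulation as Appendix A.5. Those works choose their hard distribution. Here the distribution is imposed, and the number of children that can hide the leaf is random. We handle this with a bound that is superlinear in the probability of finding the leaf, followed by Hölder's inequality.

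## 8 Discussion and limitations

**Discussion.** ALPHA-BETA, SCOUT and the hardest TEST have the same branching factor in every forward game. This number reflects how these algorithms search, and it can be quadratically larger than the optimal one. In this respect the forward model differs from the model with independent leaves.

**Limitations.** Our bounds concern growth rates in $h$. The constants hidden in Lemma 3 may grow exponentially with $n$, and we make no claim about the depths used in practice. We do not determine $r^*$ exactly at a given $b$, nor the constant in front of $\sqrt b$ for general $\mu$ with $\kappa(\mu)=0$. When $n=1$ there is a single class, and SIEVE brings no gain.

## Appendix A. Proof material

### A.1 Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Which children are examined depends only on the values of the children. Given these values, the subtrees are forward trees with the corresponding root values. The vector of expected costs at height $h$ is therefore $M_m^h\mathbf 1$.

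The first child is always examined, and it may be ordinary or special. So for either threshold $s$ of the class, the following entries are positive:

- from $(x,s)$ to $(n,1-s)$, for all $x\in V$;
- from $(n,s)$ to $(z,1-s)$, for all $z\in S$;
- from $(z,s)$ to $(-z,1-s)$, for all $z\in V$.

These transitions connect all the states, so $M_m$ is irreducible. Bounding $\mathbf 1$ above and below by multiples of the Perron vector gives the estimate. ∎

*Proof of Lemma 2.* By continuity we may assume $a,a'>0$. Let $r=R(\sqrt{aa'})$. At threshold $m$, give weight $\sqrt a$ to winning states and $b\sqrt{a'}/r$ to losing states. At threshold $1-m$, exchange $a$ and $a'$. Call this vector $v$.

At threshold $m$, a losing row of $M'v$ is at most $b\sqrt{a'}$, and a winning row is at most $b\sqrt a/r+a\sqrt{a'}=r\sqrt a$. The other threshold is symmetric, so $M'v\le rv$.

For the lower bound, take $r=R(a)$, with weight $1$ on winning states and $b/r$ on losing states. Then $M_mv\ge rv$. ∎

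*Proof of Lemma 3.* Fix $r>\max(1,\widetilde\rho_1,\dots,\widetilde\rho_n)$. We show, by induction along the order of the classes, that SIEVE-TEST has expected cost $O(r^h)$ from every state.

In class $m$, the two screening calls cost $O(r^h)$ by the induction hypothesis, or are absent. For a state that does not pass, this is the whole cost. For a passing state, the loop examines the same children as TEST, because all answers are correct. The children that do not pass cost $O(r^h)$ in total. Hence the vector $c_h$ of expected costs of the passing states satisfies
$$c_h\le\widetilde M_mc_{h-1}+Cr^h\mathbf 1,\qquad c_0=\mathbf 1,$$
for some $C\ge1$. So $c_h\le Cr^h\sum_{k\ge0}r^{-k}\widetilde M_m^k\mathbf 1$, and the series converges since $r>\widetilde\rho_m$. ∎

### A.2 Proof of Theorem 1

**ALPHA-BETA.** In this paragraph, consider minimax values, that is, values as seen by the root player. For a given leaf, look at the left siblings of the nodes on its path from the root. Let $A$ be the largest value among those whose parent is a max node, with $A=-n$ if there is none. Let $B$ be the smallest value among those whose parent is a min node, with $B=n$ if there is none.

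By the classical criterion [2, 3, 4], ALPHA-BETA with window $(\alpha,\beta)$ reads the leaf if and only if $\max(\alpha,A)<\min(\beta,B)$. The full window therefore reads it when $A<B$. TEST$(s)$, which corresponds to the window $(s-1,s)$, reads it when $A<s\le B$. Since $A,B\in V$,
$$\mathbf 1_{\{A<B\}}=\sum_{s\in V\setminus\{-n\}}\mathbf 1_{\{A<s\le B\}}-\sum_{s\in V\setminus\{-n,n\}}\mathbf 1_{\{A<s<B\}} .$$
Summing over leaves and taking expectations gives
$$I_{\rm AB}(h)=\sum_{s\in V\setminus\{-n\}}I^s_{\rm TEST}(h)-\sum_{s\in V\setminus\{-n,n\}}D_s(h),\tag{2}$$
where $D_s(h)$ is the expected number of leaves with $A<s<B$.

Let $m$ be the class of $s$. The leaves counted by $D_s$ are those reached by a modified TEST$(s)$, in which the scan of a min node also stops after a child of value exactly $s$. Its mean matrix $M'$ satisfies $M'\le M_m$. At the state $(-s,1-s)$, TEST examines all $b$ children, whereas the modified scan stops no later than the special child. So $M'\ne M_m$, and $\rho(M')<\rho_m$. Therefore $D_s(h)=O((\theta r_{\rm TEST})^h)$ for some $\theta<1$.

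A threshold $s$ splits $V$ in the same way as $\min\{z\in V:z\ge s\}$, which lies in $V\setminus\{-n\}$. The two tests then run identically. By Lemma 1, the first sum in (2) is $\Theta(r_{\rm TEST}^h)$, which proves both claims on ALPHA-BETA.

**SCOUT.** The upper bound follows from (1) and Lemma 1. For the lower bound, take a threshold $s$ with branching factor $r_{\rm TEST}$, and let $v=\max\{z\in V:z<s\}$. The threshold $v+1$ splits $V$ as $s$ does, and $-v$ is in the class of $v+1$. So TEST$(-v)$ has branching factor $r_{\rm TEST}$.

The first child of the root has negamax value $-v$ with a positive probability that does not depend on $h$. Indeed, if $v\in S$, the root may have value $v$ and its first child may be special. If $-v\in S$, the root may have value $n$ and its first child may be ordinary with value $-v$.

On this event, SCOUT has $\alpha=v<n$ after the first child, so it calls TEST$(-v)$ on the second child. By Lemma 1, this call has expected cost $\Omega(r_{\rm TEST}^h)$, whatever the value of that child. ∎

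### A.3 Proof of Theorem 2

Since $\widetilde\rho_m\le\rho_m$, the first claim follows from Lemma 3 and Theorem 1.

Suppose that the order begins with a class $m_0$ such that $\rho_{m_0}<r_{\rm TEST}$, and let $m\ne m_0$. If $m<m_0$, the state $(n,m)$ does not pass. If $m>m_0$, the state $(-n,m)$ does not pass. In both cases $\widetilde M_m$ is a proper principal submatrix of an irreducible matrix, so $\widetilde\rho_m<\rho_m\le r_{\rm TEST}$. Lemma 3 gives the strict inequality.

Now let $n\ge2$. On the open simplex of laws with full support, the entries of $M_m$ are rational functions of $\mu$, and $\rho_m$ is a simple eigenvalue. Hence $\rho_1-\rho_n$ is real-analytic there. Its zero set is Lebesgue-null unless it vanishes identically, so it suffices to find one law with $\rho_1\ne\rho_n$.

Spread mass $\eta$ uniformly on $\{-n,\dots,0\}$ and mass $1-\eta$ uniformly on $\{1,\dots,n\}$. In class $1$, every winning state has $q\le\eta/(1-\eta)$. By Lemma 2, $\rho_1\to R(t_0)$ as $\eta\to0$. In class $n$, every winning state $(x,1-n)$ has $q=1-\mu(n)/G(-x)\ge1/2$, because $-x\le n-1$ and $\mu(n-1)=\mu(n)$. So
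$$\rho_n\le R\big(\sqrt{t_0\,t(1/2)}\big)<R(t_0),$$
with a bound independent of $\eta$. A small $\eta$ gives the required law. ∎

### A.4 Proof of Theorem 3

With the order $n,\dots,1$, a state of class $m$ passes exactly when its value lies in $[-m,m]$.

**Part (a), lower bound.** Monotonicity of $\mu$ gives $G(0)\ge1/2$ and $G(1)\ge n/(2n+1)\ge1/3$. A winning state $(x,s)$ of class $1$ therefore has $1-q=G(1-s)/G(-x)\ge1/3$. So $t(q)\ge(1-1/b)/3\ge1/6$, and Lemma 2 gives $\rho_1\ge R(1/6)\ge\sqrt b+1/12$.

**Part (a), upper bound.** Fix $m$. If $\mu(m)=0$, no winning child of a winning state $(y,1-m)$ passes, and Lemma 2 gives $\widetilde\rho_m\le\sqrt b$. So assume $\mu(m)>0$. Put $\delta=4\sqrt{\mu(n)}$ and
$$g(y)=\sqrt{\mu(m)/\mu[-y,m]}\quad\text{for }-m<y\le m,\qquad g(y)=0\quad\text{for }y>m .$$
The function $g$ is nonincreasing and at most $1$.

For $e\ge0$ and positive numbers $a_i$ with sum $a$, comparison with an integral gives
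$$\sum_i\frac{a_i}{\sqrt{e+a_1+\dots+a_i}}\le2\big(\sqrt{e+a}-\sqrt e\big)\le\frac{2a}{\sqrt{e+a}} .\tag{3}$$
We need three estimates.

*(E1) If $Y\sim\mu(\cdot\mid\cdot\ge u)$ with $u\ge1-m$, then $\mathbb E\,g(Y)\le\delta$.*

Since $g$ is nonincreasing, it suffices to treat $u=1-m$. For $y\le m$, the interval $[-y,m]$ is $[-m,y]$ shifted to the right, so $\mu[-y,m]\ge\mu[-m,y]$. Using $G(1-m)\ge1/2$ and (3), and omitting the terms with $\mu(y)=0$,
$$\mathbb E\,g(Y)\le2\sqrt{\mu(n)}\sum_{y=1-m}^m\frac{\mu(y)}{\sqrt{\mu[-m,y]}}\le\delta .$$

*(E2) A passing winning state $(y,1-m)$ examines on average at most $t_0\,g(y)$ passing winning children.*

These children have value $m$ and precede the special child. Their mean number is thus at most $t_0\,\mu(m)/G(-y)\le t_0\,g(y)^2\le t_0\,g(y)$.

*(E3) The value $X$ of the losing child examined by such a state satisfies $\mathbb E\,g(-X)\le\frac{3b}4\,g(y)$.*

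With probability at least $1/b$ this child is special, and then $g(-X)=g(y)$. Otherwise $X$ has law $\mu$ conditioned on $[-y,m-1]$. Applying (3) with $e=\mu(m)$, and with the values taken in decreasing order, bounds the conditional mean of $g(-X)$ by $2g(y)$. Finally, $2-1/b\le3b/4$ for $b\ge2$.

Now let $r=R(2t_0\sqrt\delta)$, so that $r^2-b=2t_0\sqrt\delta\,r$. Put
$$B=\frac{4t_0}r,\qquad A=\frac{(b-1)B\delta}{r^2-b}.$$
Define a positive vector $v$ on the passing states by
$$v(m,m)=1,\qquad v(-m,1-m)=b/r,$$
$$v(y,1-m)=A+Bg(y)\quad(-m<y\le m),\qquad v(x,m)=rA+\tfrac Br\,g(-x)\quad(-m\le x<m).$$
We bound each row of $\widetilde M_mv$.

- At $(-m,1-m)$, every passing child is in state $(m,m)$. The row is at most $b=r\,v(-m,1-m)$.
- At $(x,m)$ with $x<m$, we separate the special child and use (E1). The row is at most
$$A+Bg(-x)+(b-1)(A+B\delta)=r^2A+Bg(-x)=r\,v(x,m).$$
- At $(y,1-m)$ with $y>-m$, we use (E2), (E3), $b\le r^2$ and $t_0=rB/4$. The row is at most
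$$rA+\Big(\frac{3bB}{4r}+t_0\Big)g(y)\le r\,v(y,1-m).$$
- At $(m,m)$, the losing child has value $-m$. By (E1), the row is at most
$$\frac br+t_0(A+B\delta)=\frac br+\frac{4t_0^2\delta}{r}\cdot\frac{r^2-1}{r^2-b}\le\frac br+\frac{r^2-b}r=r .$$

Hence $\widetilde\rho_m\le r\le\sqrt b+2(b-1)\mu(n)^{1/4}$, and Lemma 3 concludes.

**Part (b).** When $S$ is positive, every winning state of class $1$ has $q=0$. So $\rho_1=R(t_0)$ by Lemma 2, and $r_{\rm AB}=R(t_0)$.

Let $m\ge2$. A winning state $(y,1-m)$ examines on average at most $(1-q)/q=G(m)/\mu[-y,m-1]$ winning children. Each of them passes with probability $\mu(m)/G(m)$. The mean number that pass is therefore at most $\mu(m)/\mu(m-1)=1$. Lemma 2 gives
$$\widetilde\rho_m\le R(\sqrt{t_0})\le R\big(\sqrt{b/2}\big)=\sqrt{2b}.$$

For $m=1$, the passing values are $\pm1$. The ordinary children of such nodes have law $\mu$, so each passes with probability $1/n$. All row sums of $\widetilde M_1$ are then at most $1+(b-1)/n$, and Lemma 3 concludes. ∎

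### A.5 Proof of Theorem 4

**Upper bound.** Let $\mu_{\min}$ be the smallest positive mass of $\mu$. Call a class *soft* if it contains a threshold $s$ with $s-1\in S$. Place all soft classes before the others.

Suppose that, at one of the two thresholds of a class, all passing winning states have $q\ge\mu_{\min}$. Then $t(q)\le1/\mu_{\min}$ at these states, and Lemma 2 gives
$$\widetilde\rho_m\le\sqrt b+\sqrt{t_0/\mu_{\min}} .\tag{4}$$
This applies to every soft class, since $s-1\in S$ implies $q(z,1-s)\ge\mu(s-1)$ for all $z\ge1-s$.

Now let $\{s,1-s\}$ be a class that is not soft. Put $x=\min(S\cap[s,n])$ and $y=\min(S\cap[1-s,n])$. Either $x=n$, or $x+1$ belongs to a soft class. In both cases, passing states at threshold $s$ have value at most $x$. Likewise, those at threshold $1-s$ have value at most $y$.

Consider a passing winning state $(z,s)$. If $z<x$, then $z\notin S$, so $-z\in S$ and $q(z,s)\ge\mu_{\min}$. If $z=x$, then $q(z,s)\ge\mu_{\min}$ unless $\mu[-x,-s]=0$, which means $\sigma(x)=y$. The same reasoning applies at threshold $1-s$. So (4) holds unless $\sigma(x)=y$ and $\sigma(y)=x$.

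In the remaining case $(x,y)$ is critical, because $x+y\ge1$. A winning child of a winning state at threshold $s$ has law $\mu(\cdot\mid\cdot\ge y)$, and it passes only if its value is $y$. Lemma 2 therefore applies with the bounds $t_0\lambda(y)$ and $t_0\lambda(x)$, and gives $\widetilde\rho_m\le\sqrt b+\kappa(\mu)b$. Together with (4) and Lemma 3, this proves the upper bound.

**Lower bound.** There is nothing to prove if $\kappa(\mu)=0$, so fix a critical pair $(x,y)$. Let $\mathcal D_h(z)$ be the law of a forward tree of height $h$ and root value $z$, with its special children marked. Following special children from the root traces the *principal line*, which ends at the *principal leaf*.

The ordinary children of nodes of value $x$ or $-y$ have law $\mu(\cdot\mid\cdot\ge y)$. Those of nodes of value $-x$ or $y$ have law $\mu(\cdot\mid\cdot\ge x)$. To *flip* a tree of root value $x$, replace the values $x,-x,x,\dots$ on its principal line by $-y,y,-y,\dots$, and keep everything else. This maps $\mathcal D_h(x)$ to $\mathcal D_h(-y)$, and the only leaf that changes is the principal one. Symmetrically, flipping maps $\mathcal D_h(y)$ to $\mathcal D_h(-x)$.

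A *probe* is a randomized procedure that adaptively reads distinct leaves, sees only their values, and may stop at any time. Let $p$ be the probability that it reads the principal leaf. Let $Q$ be the number of its reads up to and including that leaf, or its total number of reads if it never gets there.

Fix $\varepsilon>0$. Let $w_h(z)$ be the largest $w$ such that every probe satisfies $\mathbb E\,Q\ge w\,p^{1+\varepsilon}$ under $\mathcal D_h(z)$. Then $w_0(z)=1$.

**Lemma 4.** *Let $K\sim1+\mathrm{Bin}(b-1,\lambda(y))$ and $\gamma(y)=2^{-1-\varepsilon}\,(\mathbb E\,K^{-1/\varepsilon})^{-\varepsilon}$. Then $w_{h+1}(x)\ge\gamma(y)\,w_h(y)$. The same holds with $x$ and $y$ exchanged.*

*Proof.* Fix a probe under $\mathcal D_{h+1}(x)$, and write $w=w_h(y)$. Let $\mathcal C$ be the set consisting of the special child of the root and its ordinary children of value $y$. Its size has the law of $K$. Condition on $\mathcal C$, and let $k=|\mathcal C|$.

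The input can then be generated as follows.

1. Draw independent subtrees $T_j\sim\mathcal D_h(y)$ for $j\in\mathcal C$. Independently, draw the other subtrees, with root law $\mu(\cdot\mid\cdot>y)$. Call the result the *reference input*.
2. Choose $J$ uniformly in $\mathcal C$, independently of the rest, and flip $T_J$.

Run the probe on the reference input. For $i\in\mathcal C$, let $\tau_i\le\infty$ be the time at which it reads the principal leaf of $T_i$. Let $N_{ij}$ be the number of its reads in $T_j$ at times at most $\tau_i$. When $J=i$, the true run makes the same reads as the reference run up to time $\tau_i$. So the conditional probability $p_{\mathcal C}$ of reading the principal leaf and the conditional cost satisfy
$$p_{\mathcal C}=\frac1k\sum_{i\in\mathcal C}\mathbb P(\tau_i<\infty),\qquad\mathbb E[Q\mid\mathcal C]\ge\frac1k\sum_{i,j\in\mathcal C}\mathbb E\,N_{ij}.$$

The reference run defines a probe on $T_j$, which samples all the other marked subtrees as private randomness. For $i\ne j$ this probe knows the principal leaf of $T_i$, so it can stop at time $\tau_i$. By the definition of $w$,
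$$\mathbb E\,N_{jj}\ge w\,\mathbb P(\tau_j<\infty)^{1+\varepsilon},\qquad\mathbb E\,N_{ij}\ge w\,\mathbb P(\tau_j<\tau_i)^{1+\varepsilon}\quad(i\ne j).$$
Two distinct leaves are never read at the same time, so for $i\neq j$,
$$\mathbb P(\tau_j<\tau_i)+\mathbb P(\tau_i<\tau_j)=\mathbb P\big(\min(\tau_i,\tau_j)<\infty\big)\ge\tfrac12\big(\mathbb P(\tau_i<\infty)+\mathbb P(\tau_j<\infty)\big).$$
The average of $\mathbb P(\tau_j<\tau_i)$ over ordered pairs $i\ne j$ is therefore at least $p_{\mathcal C}/2$. Jensen's inequality gives
$$\mathbb E[Q\mid\mathcal C]\ge w\,p_{\mathcal C}^{1+\varepsilon}\big(1+(k-1)2^{-1-\varepsilon}\big)\ge2^{-1-\varepsilon}\,w\,k\,p_{\mathcal C}^{1+\varepsilon}.$$
Finally, by Hölder's inequality,
$$p^{1+\varepsilon}=(\mathbb E\,p_{\mathcal C})^{1+\varepsilon}\le\mathbb E\big[|\mathcal C|\,p_{\mathcal C}^{1+\varepsilon}\big]\,\big(\mathbb E\,|\mathcal C|^{-1/\varepsilon}\big)^{\varepsilon}.$$
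Averaging the previous bound over $\mathcal C$ yields $\mathbb E\,Q\ge\gamma(y)\,w\,p^{1+\varepsilon}$. ∎

Any algorithm can be viewed as a probe, since repeated reads only add to its cost. A tree of root value $x$ and its flip have different root values, because $x\ne-y$, and they differ in a single leaf. An exact algorithm must therefore have $p=1$ under $\mathcal D_h(x)$, and an algorithm with error at most $1/3$ must have $p\ge1/3$. In both cases $I_A(h)\ge\mu(x)\,3^{-1-\varepsilon}\,w_h(x)$. Iterating Lemma 4 gives
$$r_A\ge\sqrt{\gamma(x)\gamma(y)} .\tag{5}$$

It remains to estimate $\gamma$. Let $\lambda$ stand for $\lambda(x)$ or $\lambda(y)$, and put $L=\lambda b$.

For $\varepsilon=1$, we have $\mathbb E\,K^{-1}=(1-(1-\lambda)^b)/L\le1/L$. So $\gamma\ge L/4$, and (5) applied to the best critical pair gives $r_A\ge\kappa(\mu)b/2$.

Now take $\varepsilon=1/\sqrt b$. The variable $K$ stochastically dominates $\mathrm{Bin}(b,\lambda)$. Hence $\mathbb E\,e^{u(L-K)}\le e^{Lu^2/2}$ for all $u\ge0$, and in particular $\mathbb P(K\le L/2)\le e^{-L/8}$. For $L/2<K\le L$ we have $L/K\le e^{2(L-K)/L}$. Splitting into the cases $K\le L/2$, $\ L/2<K\le L$ and $K>L$, and taking $u=2\sqrt b/L$, we obtain
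$$\mathbb E\,(L/K)^{\sqrt b}\le L^{\sqrt b}e^{-L/8}+e^{2/\lambda}+1\le C,$$
where $C$ depends only on $\lambda$. Therefore
$$\gamma\ge\frac L2\,(2C)^{-1/\sqrt b}\ge\frac{\lambda b}2\Big(1-\frac{\ln(2C)}{\sqrt b}\Big).$$
Substituting in (5) for the best critical pair gives $r_A\ge\kappa(\mu)\,b-C_\mu\sqrt b$. ∎
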